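\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Iup}{\overline{I}}
\newcommand{\Ilo}{\underline{I}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{An impossibility theorem for R\'enyi generalizations of the conditional quantum mutual information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A R\'enyi version of the conditional quantum mutual information $I(A;B|C)$ is expected to increase with its order $\alpha$, and hence to lie above $I(A;B|C)$ for $\alpha>1$ and below it for $\alpha<1$. We prove that, at every order $\alpha\neq1$, this comparison is incompatible with three standard requirements taken together: exponential averaging over a classical conditioning register, a dimension bound for such a register, and a weak chain rule in terms of conditional min- and max-entropies. Data processing, additivity and continuity are not assumed. The failure is large. For $\alpha>1$, every quantity meeting the three requirements is at most logarithmic in $I(A;B|C)$ on a sequence of states with $I(A;B|C)\to\infty$. For $\alpha<1$, it diverges on a sequence with $I(A;B|C)\to0$. For $\alpha>1$ the incompatibility persists when the chain rule is replaced by an upper bound by the max-relative entropy to quantum Markov states. We also find a three-qubit state whose Stein exponent against i.i.d.\ Markov states is strictly less than its conditional mutual information. Finally, we show that for $2/3\le\alpha\le2$ the three requirements are consistent with additivity, duality, data processing and the correct limit at $\alpha=1$, once the comparison is dropped.
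\end{abstract}

\section{Introduction}

Does the conditional mutual information of a quantum state have a distribution, or only a mean? For a state $\rho_{ABC}$, the quantity in question is
\begin{equation}
I(A;B|C)_\rho\equiv H(B|C)_\rho-H(B|AC)_\rho .
\end{equation}
It is non-negative \cite{LR73}, vanishes exactly on quantum Markov states \cite{HJPW04}, and determines the cost of state redistribution \cite{DY08}.

For a probability distribution, $I(A;B|C)$ is the mean of a log-likelihood ratio. Its R\'enyi versions describe the fluctuations around this mean: orders above one respond to the upper tail, and orders below one to the lower tail. This has a simple consequence, familiar from the treatment of mixed sources in information-spectrum theory \cite{Han03}. When two sources are mixed with equal weights, a Shannon quantity is close to the \emph{average} of its two values, while an optimized R\'enyi quantity is close to their \emph{maximum} or \emph{minimum}. The same is true of the optimized sandwiched versions of the quantum conditional entropy and mutual information.

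Berta, Seshadreesan and Wilde \cite{BSW15} began the search for a R\'enyi version of $I(A;B|C)$. They asked for non-negativity, monotonicity under local operations on $A$ and $B$, the duality $I_\alpha(A;B|C)=I_\alpha(A;B|D)$ for pure states on $ABCD$, and convergence as $\alpha\to1$. They conjectured that their candidates are monotone in $\alpha$. Later proposals achieve different parts of this program. The swiveled quantities of \cite{DW16} are monotone in $\alpha$ but in general miss the limit. The log-Euclidean quantities of Rubboli, Arqand and Wilde \cite{RAW26} are monotone in $\alpha$, have the right limit, and obey data processing on both systems for $\alpha<1$. George, Berta and Tomamichel \cite{GBT26} recently constructed an additive family for $1/2\le\alpha\le1$ that also satisfies duality and chain rules.

It is natural to hope that a further refinement will behave in every respect like the sandwiched conditional entropy, on both sides of $\alpha=1$. We show that this cannot happen. A function that obeys a weak chain rule and responds to mixing as a maximum does cannot stay above $I(A;B|C)$. One that responds as a minimum does cannot stay below it.

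Earlier negative results concern particular constructions. The relative entropy to Markov states can greatly exceed $I(A;B|C)$ \cite{ILW08}, and its R\'enyi versions do not give lower bounds on $I(A;B|C)$ either \cite{E14}. The max-relative entropy to a recovered state can be far too small, even classically \cite{SR18}. Our theorem makes no assumption on how the quantity is defined, and the obstruction disappears for classical states. The closest result in spirit is Collins's disproof of simultaneous typicality \cite{C26}, which also exposes an incompatibility between overlapping marginals. Our argument does not use it.

\section{Overview of results}

We abbreviate $I(\rho)\equiv I(A;B|C)_\rho$ and set
\begin{align}
\Iup(\rho)&\equiv H_{\max}(B|C)_\rho-H_{\min}(B|AC)_\rho,\\
\Ilo(\rho)&\equiv H_{\min}(B|C)_\rho-H_{\max}(B|AC)_\rho,
\end{align}
so that $\Ilo\le I\le\Iup$. Throughout, $f$ is a real-valued function on tripartite states of all finite dimensions. We write $f(\rho)$ or $f(A;B|C)_\rho$. Consider the following requirements on a candidate $f$ of order $\alpha\ne1$. In the second and third, $\rho_{ABCY}=\sum_yp_y\,\rho^y_{ABC}\otimes\proj{y}_Y$.

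\begin{description}
\item[(P1) Chain rule.] $\Ilo\le f\le\Iup$.
\item[(P2) Classical conditioning.] There is a constant $t\neq0$, with the sign of $\alpha-1$, such that
\begin{equation}
f(A;B|CY)_\rho=\frac1t\log\sum_yp_y\exp\{t f(\rho^y)\}.
\end{equation}
\item[(P3) Dimension bound.] There is a constant $c$ such that $|f(A;B|CY)_\rho-f(A;B|C)_\rho|\le c\log|Y|$.
\item[(P4) Comparison.] $f\ge I$ if $\alpha>1$, and $f\le I$ if $\alpha<1$.
\end{description}

Property (P1) follows from any chain rules that bound $f$ by differences $\widetilde H_\beta(B|C)-\widetilde H_\gamma(B|AC)$ of sandwiched conditional entropies with orders in $[1/2,\infty]$. These entropies satisfy the analogues of (P2) and (P3) \cite{T16}. Property (P4) holds for every family that is non-decreasing in $\alpha$ and tends to $I$ as $\alpha\to1$.

We need only one consequence of (P2) and (P3).

\begin{definition}
The function $f$ obeys the \emph{max law} with constant $\kappa$ if
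\begin{equation}\label{eq:law}
\left|f\!\left(\tfrac12\rho+\tfrac12\sigma\right)-\max\{f(\rho),f(\sigma)\}\right|\le\kappa
\end{equation}
for all states $\rho,\sigma$ on the same system, with $\kappa$ independent of the dimensions. The \emph{min law} is the same statement with the minimum in place of the maximum.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every integer $m\ge1$ there are states $\rho_m^+$ and $\rho_m^-$, classical on $A$ and $B$, with
\begin{equation}
I(\rho_m^+)\ge2^{m-2},\qquad I(\rho_m^-)\le3\cdot2^{-m},
\end{equation}
such that the following hold for all $n\ge1$.
\begin{enumerate}
\item[(a)] If $f\le\Iup$ and $f$ obeys the max law with constant $\kappa$, then
\begin{equation}
\tfrac1n f\big((\rho_m^+)^{\otimes n}\big)\le\log11+4\kappa m.
\end{equation}
\item[(b)] If $f\ge\Ilo$ and $f$ obeys the min law with constant $\kappa$, then
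\begin{equation}
\tfrac1n f\big((\rho_m^-)^{\otimes n}\big)\ge2^m-\log2-(2m+1)\kappa.
\end{equation}
\end{enumerate}
In particular, no function between $I$ and $\Iup$ obeys the max law, and no function between $\Ilo$ and $I$ obeys the min law.
\end{theorem}

\begin{corollary}\label{cor:main}
For no $\alpha\neq1$ does a function satisfy all of (P1)--(P4).
\end{corollary}

The size of the gaps shows that neither regularization nor constant factors in (P4) can help. The theorem also limits the usual recipe of minimizing a sandwiched R\'enyi relative entropy over a set that does not depend on the state. For $1/2\le\alpha<1$, no such set gives a function between $\Ilo$ and $I$. For $\alpha>1$, no convex set gives a function between $I$ and $\Iup$, and neither does any set for which the result satisfies duality and (P2). We explain this in Section~\ref{sec:mixing}, and prove Theorem~\ref{thm:main} in Section~\ref{sec:post}.

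Above order one, giving up the chain rule in favor of a comparison with Markov states does not help either.

\begin{theorem}\label{thm:markov}
No function $f\ge I$ obeys the max law and satisfies $f(\rho)\le D_{\max}(\rho\Vert\tau)$ for all states $\rho$ and all Markov states $\tau$.
\end{theorem}

The example behind Theorem~\ref{thm:markov} has an operational consequence. Classically, $I(A;B|C)$ is the Stein exponent for testing a distribution against all Markov chains \cite{TH18}. In the quantum case $D(\rho\Vert\tau)\ge I(\rho)$ for every Markov state $\tau$ \cite{ILW08}, so each Markov alternative separately can be rejected with exponent at least $I(\rho)$. They cannot always be rejected together at this rate.

\begin{theorem}\label{thm:stein}
There are a three-qubit state $\rho_{ABC}$ and a number $E<I(\rho)$ with the following property. If $0\le\Lambda_n\le\id$ and $\liminf_n\Tr\{\Lambda_n\rho^{\otimes n}\}>0$, then for all large $n$,
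\begin{equation}
\sup_{\tau\ \mathrm{Markov}}\Tr\{\Lambda_n\tau^{\otimes n}\}\ge e^{-nE}.
\end{equation}
\end{theorem}

Both theorems are proved in Section~\ref{sec:markov}. Lastly, Appendix~\ref{app:family} shows that (P1)--(P3) do not conflict with one another or with the rest of the program of \cite{BSW15}.

\begin{proposition}\label{prop:family}
There are functions $J_\alpha$, for $\alpha\in[2/3,1)\cup(1,2]$, that satisfy (P1)--(P3) and converge pointwise to $I$ as $\alpha\to1$. They are non-negative, additive, symmetric in $A$ and $B$, and monotone under local operations on $A$ and $B$, and they satisfy duality.
\end{proposition}

By Corollary~\ref{cor:main}, no family with these properties is non-decreasing in $\alpha$.

\section{Notation and definitions}

\textbf{States.} All Hilbert spaces are finite-dimensional, and logarithms are natural. A Markov state is a state $\tau_{ABC}$ with $I(\tau)=0$. We write $\Vert\cdot\Vert_p$ for the Schatten norms and $\langle G\rangle_v\equiv\langle v|G|v\rangle$. For states, the relation $\rho\le K\sigma$ says that $\rho$ can be obtained from $\sigma$ with probability $1/K$ by measuring a purifying system. We refer to this as postselection. We use the pinching inequality: if $\mathcal P$ is a pinching with $k$ blocks and $G\ge0$, then $G\le k\,\mathcal P(G)$.

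\medskip
\noindent\textbf{Entropies.} The relative entropy is $D(\rho\Vert\tau)=\Tr\{\rho(\log\rho-\log\tau)\}$, also for unnormalized $\tau$. The sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} is
\begin{equation}\label{eq:sandwiched}
\widetilde D_\alpha(\rho\Vert\tau)=\frac1t\log\big\Vert\tau^{-t/2}\rho\,\tau^{-t/2}\big\Vert_\alpha,\qquad t=\frac{\alpha-1}{\alpha},
\end{equation}
with the usual support conventions, and $D_{\max}=\widetilde D_\infty$. We set $\widetilde H_\alpha(B|E)_\rho=-\inf_{\tau_E}\widetilde D_\alpha(\rho_{BE}\Vert\id_B\otimes\tau_E)$, where $\tau_E$ ranges over states. The orders $\infty$ and $1/2$ give
\begin{align}
H_{\min}(B|E)_\rho&=-\log\min\{\lambda:\rho_{BE}\le\lambda\,\id_B\otimes\tau_E\text{ for some state }\tau_E\},\\
H_{\max}(B|E)_\rho&=\max_{\tau_E}\log\big\Vert\sqrt{\rho_{BE}}\sqrt{\id_B\otimes\tau_E}\big\Vert_1^2.
\end{align}

The following facts hold for orders in $[1/2,\infty]$ \cite[Chapters 4 and 5]{T16}. The quantity $\widetilde D_\alpha(\rho\Vert\tau)$ is non-increasing in $\tau$ for the operator order. The entropy $\widetilde H_\alpha$ is continuous and non-increasing in $\alpha$, and equals $H$ at $\alpha=1$. It is additive, invariant under local isometries, and non-decreasing under channels on $E$. It obeys the formula in (P2) with $(1-\alpha)/\alpha$ in place of $t$. For a pure state on $BER$, it satisfies $\widetilde H_\alpha(B|E)=-\widetilde H_\beta(B|R)$ when $1/\alpha+1/\beta=2$.

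\section{R\'enyi quantities under mixing}\label{sec:mixing}

In this section we record how the two laws iterate and where they come from. We then check that classical states present no obstruction.

\begin{lemma}\label{lem:iterate}
Suppose that $f$ obeys the max law with constant $\kappa$, and let $k\ge0$ be an integer.
\begin{enumerate}
\item[(i)] If $\sigma$ is the uniform mixture of $2^k$ states $\rho^j$, then $f(\sigma)\le\max_jf(\rho^j)+k\kappa$.
\item[(ii)] If states satisfy $\rho\le2^k\sigma$, then $f(\rho)\le f(\sigma)+k\kappa$.
\end{enumerate}
If $f$ obeys the min law, these statements hold for $-f$.
\end{lemma}

\begin{proof}
Part (i) follows by induction on $k$. For (ii), write $\sigma=2^{-k}\rho+(1-2^{-k})\rho'$ with $\rho'$ a state, and let $\sigma_i=2^{-i}\rho+(1-2^{-i})\rho'$. Then $\sigma_{i+1}=(\sigma_i+\rho')/2$, so $f(\sigma_i)\le f(\sigma_{i+1})+\kappa$. Now sum from $\sigma_0=\rho$ to $\sigma_k=\sigma$.
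\end{proof}

\begin{proposition}\label{prop:sources}
Properties (P2) and (P3) imply the max law if $\alpha>1$ and the min law if $\alpha<1$. Alternatively, suppose that $f(\rho)=\inf_{\tau\in\mathcal M}\widetilde D_\alpha(\rho\Vert\tau)$, where $\mathcal M$ is a set of positive operators that depends only on the systems $A$, $B$, $C$.
\begin{enumerate}
\item[(a)] If $1/2\le\alpha<1$, then $f$ obeys the min law.
\item[(b)] Let $1<\alpha\le\infty$. Suppose there is a constant $K$ such that any $\tau_0,\tau_1\in\mathcal M$ satisfy $\tau_0,\tau_1\le K\tau$ for some $\tau\in\mathcal M$. Then $f$ obeys the max law.
\item[(c)] Let $1<\alpha\le\infty$. If $f$ satisfies duality and $f(A;B|CY)\le\max_yf(\rho^y)$ for classical $Y$, then $f$ obeys the max law.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, take $Y$ to be a uniform bit. This gives the law with $\kappa=(c+1/|t|)\log2$.

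For the others, let $\bar\rho=(\rho^0+\rho^1)/2$ and let $W(\rho,\tau)$ be the (quasi-)norm in \eqref{eq:sandwiched}. It is homogeneous and monotone in $\rho$, so
\begin{equation}\label{eq:half}
\rho\le2\sigma\quad\Longrightarrow\quad W(\rho,\tau)\le2W(\sigma,\tau).
\end{equation}
Since $\rho^y\le2\bar\rho$, this gives one half of the law in each case, with constant $(\log2)/|t|$. We prove the other half.

(a) The inequality $\Tr\{(G+G')^\alpha\}\le\Tr\{G^\alpha\}+\Tr\{G'^\alpha\}$ for $G,G'\ge0$ gives $W(\bar\rho,\tau)\le2\max_yW(\rho^y,\tau)$. Optimize over $\tau$.

(b) Given $\tau_0,\tau_1$, choose $\tau$ as in the hypothesis. By the triangle inequality,
\begin{equation}
\widetilde D_\alpha(\bar\rho\Vert\tau)\le\max_y\widetilde D_\alpha(\rho^y\Vert\tau)\le\max_y\widetilde D_\alpha(\rho^y\Vert\tau_y)+\log K.
\end{equation}

(c) Let $|\psi^y\rangle_{ABCD}$ purify $\rho^y$. Put $|\Phi\rangle=\sum_y|\psi^y\rangle|y\rangle_{Y'}/\sqrt2$ and $|\Psi\rangle=\sum_y|\psi^y\rangle|y\rangle_Y|y\rangle_{Y'}/\sqrt2$. The pinching inequality gives $\Phi_{ABDY'}\le2\Psi_{ABDY'}$. By duality and \eqref{eq:half},
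\[
f(\bar\rho)=f(A;B|DY')_\Phi\le f(A;B|DY')_\Psi+\frac{\log2}{t}=f(A;B|CY)_\Psi+\frac{\log2}{t}.\qedhere
\]
\end{proof}

The hypothesis of (b) holds with $K=2$ for convex sets. It holds with $K=4$ for product states and for classical Markov chains $q(a,c)r(b|c)$, by averaging each factor separately.

\begin{proposition}\label{prop:classical}
For a distribution $P_{ABC}$, let $f_\alpha(P)$ be the minimum of $\widetilde D_\alpha(P\Vert\tau)$ over classical Markov chains $\tau$. On classical states, $f_\alpha$ obeys the max law and $I\le f_\alpha\le\Iup$ for $1<\alpha\le2$. It obeys the min law and $\Ilo\le f_\alpha\le I$ for $2/3\le\alpha<1$.
\end{proposition}

\begin{proof}
The laws follow as in Proposition~\ref{prop:sources}. Since $f_\alpha$ is non-decreasing in $\alpha$ and $f_1=I$, it suffices to bound $f_2$ and $f_{2/3}$.

Choose a distribution $q$ with $P(a,b,c)\le e^{-H_{\min}(B|AC)}q(a,c)$, and let $r(b|c)\propto\sqrt{P(b,c)}$. Then
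\begin{equation}
\sum_{a,b,c}\frac{P(a,b,c)^2}{q(a,c)r(b|c)}\le e^{-H_{\min}(B|AC)}\sum_c\Big(\sum_b\sqrt{P(b,c)}\Big)^2=e^{\Iup(P)},
\end{equation}
so $f_2\le\Iup$. For any Markov chain $\tau=\tau(b,c)r(a|c)$, H\"older's inequality gives
\begin{equation}
\sum P^{2/3}\tau^{1/3}\le\Big(\sum P\,\frac{\tau(b,c)}{P(b,c)}\Big)^{1/3}\Big(\sum\sqrt{P\cdot P(b,c)\,r(a|c)}\Big)^{2/3},
\end{equation}
with sums over the support of $P$. The first factor is at most one. Since $P(b,c)\le e^{-H_{\min}(B|C)}q'(c)$ for some distribution $q'$, the second is at most $e^{-\Ilo(P)/3}$. Hence $f_{2/3}\ge\Ilo$.
\end{proof}

\section{Conditional mutual information after postselection}\label{sec:post}

By Lemma~\ref{lem:iterate}, it is enough to find states whose conditional mutual information escapes the bounds $\Iup$ and $\Ilo$ after one mixing step and one postselection. We first reduce this to a problem about two matrices.

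\subsection{From pairs of matrices to tripartite states}

Let $\sigma>0$ be a state on $E$ and let $u$ be a unit vector. Hide one copy of $u$ among $M$ positions, and let $B$ record where it is:
\begin{equation}\label{eq:hide}
\Theta_{BE^M}=\frac1M\sum_{i=1}^M\proj{i}_B\otimes\xi_i,\qquad \xi_i=\sigma^{\otimes(i-1)}\otimes\proj{u}\otimes\sigma^{\otimes(M-i)}.
\end{equation}
States of this form underlie the convex split lemma \cite{ADJ17}, and \eqref{eq:hvn} below is a version of that lemma.

\begin{lemma}\label{lem:hide}
The state \eqref{eq:hide} satisfies
\begin{align}
H_{\min}(B|E^M)&\ge\log M-\log\langle\sigma^{-1}\rangle_u,\label{eq:hmin}\\
H_{\max}(B|E^M)&\le\log\big(1+M\langle\sigma\rangle_u\big),\label{eq:hmax}\\
0\le H(B|E^M)-\log M-\langle\log\sigma\rangle_u&\le\langle\sigma^{-1}\rangle_u/M.\label{eq:hvn}
\end{align}
\end{lemma}

\begin{proof}
We have $\proj{u}\le\langle\sigma^{-1}\rangle_u\,\sigma$, and so $\Theta\le M^{-1}\langle\sigma^{-1}\rangle_u\,\id_B\otimes\sigma^{\otimes M}$. This proves \eqref{eq:hmin}.

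For \eqref{eq:hmax}, let $g=\proj{u}+\varepsilon\id$, and let $g_i$ denote $g$ acting at position $i$. The $g_i$ commute, so the operator
\begin{equation}
G=\sum_i\proj{i}_B\otimes g_i\Big(\sum_kg_k\Big)^{-1}
\end{equation}
is positive definite, and $\Tr_BG=\id$. For any state $\tau$ on $E^M$, the Cauchy--Schwarz inequality gives
\begin{equation}
\big\Vert\sqrt\Theta\sqrt{\id_B\otimes\tau}\big\Vert_1^2\le\Tr\{\Theta G^{-1}\}\Tr\{(\id_B\otimes\tau)G\}=1+(M-1)\langle g^{-1}\rangle_u\Tr\{\sigma g\}.
\end{equation}
Now let $\varepsilon\to0$.

For \eqref{eq:hvn}, let $\bar\xi=M^{-1}\sum_i\xi_i$. Then
\begin{equation}
\log M-H(B|E^M)=\frac1M\sum_iD(\xi_i\Vert\bar\xi)=-\langle\log\sigma\rangle_u-D(\bar\xi\Vert\sigma^{\otimes M}).
\end{equation}
The last relative entropy is at most the Petz divergence of order two, $\log\Tr\{\bar\xi^{\,2}(\sigma^{\otimes M})^{-1}\}$. Moreover, $\Tr\{\xi_i\xi_k(\sigma^{\otimes M})^{-1}\}$ equals $1$ for $i\neq k$ and $\langle\sigma^{-1}\rangle_u$ for $i=k$. The divergence is therefore at most $\log(1+\langle\sigma^{-1}\rangle_u/M)$.
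\end{proof}

Now let $0<S<T$ be operators on a system $C_0$, and let $A_0$ be a bit. For a unit vector $v$ in $C_0$, apply \eqref{eq:hide} with $E=A_0C_0$ and
\begin{equation}
\sigma=\frac{\proj{0}\otimes S+\proj{1}\otimes(T-S)}{\Tr T},\qquad u=|0\rangle\otimes v.
\end{equation}
Call the result $\rho[v]$. It is a state on $ABC$, with $A=A_0^M$ and $C=C_0^M$, and it is classical on $A$ and $B$. The map $\proj{v}\mapsto\rho[v]$ is the restriction of a positive linear map, so it preserves operator inequalities between mixtures.

\begin{proposition}\label{prop:transfer}
Let $\delta=\Vert S^{-1}\Vert_\infty\Tr\{T\}/M$. For every unit vector $v$,
\begin{align}
\big|I(\rho[v])-\langle\log T-\log S\rangle_v\big|&\le\delta,\\
\Iup(\rho[v])&\le\log\big(\langle T\rangle_v\langle S^{-1}\rangle_v+\delta\big),\\
\Ilo(\rho[v])&\ge-\log\big(\langle T^{-1}\rangle_v\langle S\rangle_v+\delta\big).
\end{align}
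\end{proposition}

\begin{proof}
The marginal of $\rho[v]$ on $BC$ is again of the form \eqref{eq:hide}, with background $T/\Tr T$ and hidden vector $v$. Apply Lemma~\ref{lem:hide} once with conditioning system $C$ and once with $AC$, and subtract. Since $T^{-1}\le S^{-1}$, we have $\langle\sigma^{-1}\rangle_u/M\le\delta$ in both applications.
\end{proof}

Thus $\Iup$ and $\Ilo$ are controlled by $S$ and $T$ separately, while $I$ is governed by $\log T-\log S$. When $S$ and $T$ do not commute, these can behave very differently on the span of a few vectors.

\subsection{Orders above one}

\begin{proposition}\label{prop:above}
For every even $N\ge2$ there are states $\rho,\rho^1,\dots,\rho^N$, classical on $A$ and $B$, such that
\begin{equation}
\Iup(\rho^j)\le\log11\ \text{ for all }j,\qquad\rho\le N^3\cdot\frac1N\sum_{j=1}^N\rho^j,\qquad I(\rho)\ge\frac N4.
\end{equation}
\end{proposition}

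\begin{proof}
Let $e_1,\dots,e_N$ be the standard basis of $C_0=\mathbb C^N$, and let $h_1,\dots,h_N$ be the orthonormal Helmert basis:
\begin{equation}
h_k=\frac{e_1+\dots+e_k-k\,e_{k+1}}{\sqrt{k(k+1)}}\quad(k<N),\qquad h_N=\frac{e_1+\dots+e_N}{\sqrt N}.
\end{equation}
Define
\begin{equation}
S=\sum_{j=1}^N4^j\proj{e_j},\qquad T=16\sum_{k=1}^N4^k\proj{h_k}.
\end{equation}
The entries $\langle e_j|S^{1/2}T^{-1/2}|h_k\rangle=2^{j-k-2}\langle e_j|h_k\rangle$ vanish for $j>k+1$. Hence the absolute values in each row and each column sum to less than $\frac12+\frac14+\dots=1$. By the Schur test, $\Vert S^{1/2}T^{-1/2}\Vert_\infty<1$, that is, $S<T$. Take $M=4^{N+2}$, so that $\delta\le1/3$.

\emph{The components.} Let $v_j=(e_j-e_{j+1})/\sqrt2$ for $j<N$. This vector is orthogonal to $h_k$ for all $k>j$. Therefore
\begin{equation}
\langle T\rangle_{v_j}\langle S^{-1}\rangle_{v_j}\le16\cdot4^j\cdot\tfrac58\,4^{-j}=10.
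\end{equation}
Set $\rho^j=\rho[v_j]$ for $j<N$, and $\rho^N=\rho^1$. Proposition~\ref{prop:transfer} gives $\Iup(\rho^j)\le\log11$.

\emph{The postselected state.} Let $\rho=\rho[w]$, where
\begin{equation}
w=\frac1{\sqrt N}\Big(\sum_{j\le N/2}e_j-\sum_{j>N/2}e_j\Big)=\sum_{j<N}c_jv_j,\qquad c_j=\sqrt{\frac2N}\,\min\{j,N-j\}.
\end{equation}
Since $\sum_jc_j^2\le N^2$, the Cauchy--Schwarz inequality gives $\proj{w}\le N^2\sum_{j<N}\proj{v_j}$. This implies the stated operator inequality.

\emph{Its conditional mutual information.} The vector $w$ has uniform weights in the basis $e_j$, so $\langle\log S\rangle_w=\frac{N+1}2\log4$. In the other basis, $|\langle h_k|w\rangle|^2$ equals $N/(k(k+1))$ for $N/2\le k<N$ and vanishes otherwise. Hence
\begin{equation}
\sum_kk\,|\langle h_k|w\rangle|^2=N\sum_{k=N/2}^{N-1}\frac1{k+1}=N\sum_{k=N/2}^{N-1}\frac1k-1\ge N\log2-1.
\end{equation}
It follows that
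\begin{equation}
\langle\log T-\log S\rangle_w\ge\Big[\big(\log2-\tfrac12\big)N+\tfrac12\Big]\log4\ge\frac N4+\log2.
\end{equation}
Since $\delta<\log2$, Proposition~\ref{prop:transfer} gives $I(\rho)\ge N/4$.
\end{proof}

\begin{remark}
For classical states, the first two properties in Proposition~\ref{prop:above} would force $I(\rho)=O(\log N)$, by Proposition~\ref{prop:classical} and Lemma~\ref{lem:iterate}. For quantum states, polynomial growth is the fastest possible. Indeed, conditioning on a classical register $Y$ changes $I$ by at most $\log|Y|$. Applying this twice shows that $\rho\le\frac KN\sum_j\rho^j$ implies $I(\rho)\le K(\max_jI(\rho^j)+\log 2N)$.
\end{remark}

\subsection{Orders below one}

\begin{proposition}\label{prop:below}
For every integer $m\ge1$ there are states $\rho,\rho^0,\rho^1$, classical on $A$ and $B$, such that
\begin{equation}
\Ilo(\rho^0),\ \Ilo(\rho^1)\ge2^m-\log2,\qquad\rho\le4^m\cdot\frac{\rho^0+\rho^1}2,\qquad I(\rho)\le3\cdot2^{-m}.
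\end{equation}
\end{proposition}

\begin{proof}
Let $L=2^m$ and $C_0=\mathbb C^2$. For $y\in\{0,1\}$, let $P_y$ be the projector onto
\begin{equation}
v_y=\sqrt{1-L^{-2}}\,|0\rangle+(-1)^yL^{-1}|1\rangle.
\end{equation}
Take $S=e^{-LP_0}$ and $T=e^{LP_1}$. Then $T-S=(e^L-1)P_1+(1-e^{-L})P_0>0$. Choose $M$ so that $\delta\le e^{-L}$, and set $\rho^y=\rho[v_y]$ and $\rho=\rho[|1\rangle]$.

Both $S$ and $T^{-1}$ are at most $\id$, and $\langle S\rangle_{v_0}=\langle T^{-1}\rangle_{v_1}=e^{-L}$. Proposition~\ref{prop:transfer} therefore gives $\Ilo(\rho^y)\ge L-\log2$. Next, $(P_0+P_1)/2\ge L^{-2}\proj{1}$, which gives the operator inequality. Finally, $\langle1|\log T-\log S|1\rangle=2/L$, so $I(\rho)\le2/L+\delta\le3/L$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
For (a), let $\rho_m^+$ be the state $\rho$ of Proposition~\ref{prop:above} with $N=2^m$, and let $\bar\rho=N^{-1}\sum_j\rho^j$. The state $\bar\rho^{\otimes n}$ is a uniform mixture of $2^{mn}$ product states. Each has $\Iup\le n\log11$, by additivity. Also $(\rho_m^+)^{\otimes n}\le2^{3mn}\bar\rho^{\otimes n}$. Lemma~\ref{lem:iterate} gives
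\begin{equation}
f\big((\rho_m^+)^{\otimes n}\big)\le f(\bar\rho^{\otimes n})+3mn\kappa\le n\log11+4mn\kappa.
\end{equation}

For (b), let $\rho_m^-$ be the state $\rho$ of Proposition~\ref{prop:below}, and let $\bar\rho=(\rho^0+\rho^1)/2$. In the same way,
\begin{equation}
f\big((\rho_m^-)^{\otimes n}\big)\ge f(\bar\rho^{\otimes n})-2mn\kappa\ge n(2^m-\log2)-n\kappa-2mn\kappa.
\end{equation}
For large $m$ these bounds contradict $f\ge I$ and $f\le I$, respectively. The corollary follows from the first claim of Proposition~\ref{prop:sources}.
\end{proof}

The same states rule out two weaker sets of hypotheses.

\begin{remark}[Dimension bounds that change the order]
Consider a family $f_\alpha$ of orders above one that satisfies (P1) and (P2). In place of (P3), suppose that for each $\alpha$ there are an order $\beta$ in the family and a constant $c$ with
\begin{equation}
f_\beta(A;B|C)\le f_\alpha(A;B|CY)+c\log|Y|,\qquad f_\beta(A;B|CY)\le f_\alpha(A;B|C)+c\log|Y|.
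\end{equation}
In Proposition~\ref{prop:above}, apply the first bound to $\bar\rho=N^{-1}\sum_j\rho^j$. Then apply the second, starting from order $\beta$, to the decomposition $\bar\rho=N^{-3}\rho+(1-N^{-3})\rho'$. Together with (P2), this gives $f_\gamma(\rho)\le O(\log N)$ at a fixed order $\gamma>1$. So (P4) still fails.
\end{remark}

\begin{remark}[Definitions that fix a marginal]
Quantities of Sibson type need not obey the lower bound in \eqref{eq:law}. Classically, however, every quantity $f(\sigma)=\widetilde D_\alpha(\sigma\Vert\tau)$ with $\alpha>1$ and $\tau$ Markov satisfies the change-of-measure inequality $I(\rho)\le f(\sigma)+cD(\rho\Vert\sigma)$ with $c=\alpha/(\alpha-1)$, however $\tau$ depends on $\sigma$. No $f\le\Iup$ on quantum states satisfies both this inequality, for some constant $c$, and the upper bound in \eqref{eq:law}. Indeed, for the states in part (a), $f(\bar\rho)\le\log11+m\kappa$ and $D(\rho_m^+\Vert\bar\rho)\le3m\log2$, whereas $I(\rho_m^+)\ge2^{m-2}$.
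\end{remark}

\section{Comparison with quantum Markov states}\label{sec:markov}

We now prove Theorems~\ref{thm:markov} and \ref{thm:stein}. It is known that a composite quantum hypothesis can be harder to reject than each of its members \cite{BBH21,MSW22}, and that group averaging can change error exponents \cite{HMH09}. We show that this happens for rotated classical Markov chains, and that it takes the exponent below $I(A;B|C)$.

\subsection{A three-qubit example}

Let $A$ and $B$ be classical, with values $a,b\in\{\pm1\}$, and let $C$ be a qubit with Pauli operators $X$ and $Z$. For $\beta>0$, define
\begin{equation}\label{eq:example}
\sigma=\sum_{a,b}\proj{a,b}\otimes\frac{e^{\beta(a+b)Z}}{8\cosh^2\beta},\qquad\rho=\sigma+\varepsilon\sum_{a,b}ab\,\proj{a,b}\otimes X,
\end{equation}
where $\varepsilon>0$ is small enough that $\rho>0$. The state $\sigma$ is a classical Ising chain $A-C-B$, so $\log\sigma=\log\sigma_{AC}+\log\sigma_{BC}-\log\sigma_C$. The two states have the same marginals on $AC$ and on $BC$. Hence $I(\rho)=D(\rho\Vert\sigma)$. Also $\Tr\{\rho X\}=\Tr\{\sigma X\}=0$ and $\Vert\rho-\sigma\Vert_1=8\varepsilon$.

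For $s>0$, put
\begin{equation}
\sigma_s=e^{sX/2}\sigma e^{sX/2},\qquad d_s=D(\rho\Vert\sigma_s),\qquad\eta_s=\log\sup_{\theta\in\mathbb R}\Tr\{e^{-sX}\sigma_s^{i\theta}\rho\,\sigma_s^{-i\theta}\}.
\end{equation}

\begin{lemma}\label{lem:expand}
For fixed $\beta$ and $\varepsilon$, as $s\searrow0$,
\begin{equation}
d_s=I(\rho)-4\varepsilon(2\beta\coth2\beta-1)s+O(s^2),\qquad\eta_s\le8\varepsilon s+O(s^2).
\end{equation}
\end{lemma}

\begin{proof}
If a block of $\sigma$ has eigenvalues $p$ and $q$, then the derivative of that block of $\sigma_s$ at $s=0$ is $\frac{p+q}2X$. The derivative of its logarithm is $\frac{p+q}2\,\frac{\log p-\log q}{p-q}X$, read as $X$ when $p=q$. This equals $(2\beta\coth2\beta)X$ for $a=b$, and $X$ for $a\ne b$. Taking the trace against $\rho$ gives the expansion of $d_s$.

For $\eta_s$, let $\rho_\theta=\sigma_s^{i\theta}\rho\,\sigma_s^{-i\theta}$. The rotation fixes $\sigma_s$, so uniformly in $\theta$,
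\begin{equation}
|\Tr\{X\rho_\theta\}|\le|\Tr\{X\sigma_s\}|+\Vert\rho-\sigma_s\Vert_1\le8\varepsilon+O(s).
\end{equation}
Now use $e^{-sX}=\cosh s-X\sinh s$.
\end{proof}

The important feature is that the gain $I(\rho)-d_s$ exceeds $\eta_s$ by an arbitrarily large factor when $\beta$ is large and $s$ is small.

\subsection{Passing to many copies}

Let $X^{(n)}$ be the sum of the operators $X$ over $n$ copies of $C$, and let $\mathcal P$ be the pinching onto its $n+1$ eigenspaces. Explicitly,
\begin{equation}\label{eq:pinch}
\mathcal P(G)=\frac1{n+1}\sum_{l=0}^nU_l^{\otimes n}G\,(U_l^\dagger)^{\otimes n},\qquad U_l=e^{i\pi lX/(n+1)}.
\end{equation}
Each $U_l\sigma U_l^\dagger$ is a Markov state, because $U_l$ acts on $C$ alone.

\begin{lemma}\label{lem:many}
Fix $s,\delta>0$. There are states $\rho_n$ with $\Vert\rho_n-\rho^{\otimes n}\Vert_1\to0$ and operators $\omega_n\ge0$ such that, for all large $n$,
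\begin{equation}\label{eq:three}
\omega_n\le e^{n(d_s+\delta)}\sigma^{\otimes n},\qquad\Tr\omega_n\le e^{n(\eta_s+\delta)},\qquad\rho_n\le e^{n\delta}\,\mathcal P(\omega_n).
\end{equation}
\end{lemma}

\begin{proof}
Consider the spectral projectors
\begin{equation}
Q=\big\{\rho^{\otimes n}\le e^{-n(H(\rho)-\delta/2)}\big\},\quad\Pi=\big\{\sigma_s^{\otimes n}\ge e^{n(\Tr\{\rho\log\sigma_s\}-\delta/2)}\big\},\quad R=\big\{sX^{(n)}\le n\delta/2\big\}.
\end{equation}
By the law of large numbers, each has probability tending to one in $\rho^{\otimes n}$. Define
\begin{equation}
\mu_n=\Pi Q\rho^{\otimes n}Q\Pi,\qquad\omega_n=e^{-sX^{(n)}/2}\mu_ne^{-sX^{(n)}/2},\qquad\rho_n=\frac{R\mu_nR}{\Tr\{R\mu_n\}}.
\end{equation}
Three applications of the gentle measurement lemma give $\Tr\{R\mu_n\}\to1$ and $\Vert\rho_n-\rho^{\otimes n}\Vert_1\to0$.

We have $\mu_n\le e^{-n(H(\rho)-\delta/2)}\Pi\le e^{n(d_s+\delta)}\sigma_s^{\otimes n}$. Conjugating by $e^{-sX^{(n)}/2}$ gives the first inequality.

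For the second, let $\mathcal Q$ be the pinching onto the eigenspaces of $\sigma_s^{\otimes n}$, of which there are at most $(n+1)^8$. Since $\Pi$ commutes with $\mathcal Q(\rho^{\otimes n})$,
\begin{equation}
\mu_n\le\Pi\rho^{\otimes n}\Pi\le(n+1)^8\mathcal Q(\rho^{\otimes n}).
\end{equation}
The state $\mathcal Q(\rho^{\otimes n})$ is the long-time average over $\theta$ of $(\sigma_s^{i\theta}\rho\,\sigma_s^{-i\theta})^{\otimes n}$. Hence $\Tr\omega_n\le(n+1)^8e^{n\eta_s}$.

For the third, note that $\mathcal P(\mu_n)=e^{sX^{(n)}}\mathcal P(\omega_n)$. Therefore
\[
R\mu_nR\le(n+1)R\,\mathcal P(\mu_n)R\le(n+1)e^{n\delta/2}\,\mathcal P(\omega_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Take $\rho$ from \eqref{eq:example}, with any $\beta>0$. Since $2\beta\coth2\beta>1$, Lemma~\ref{lem:expand} lets us choose $s,\delta>0$ with $E\equiv d_s+3\delta<I(\rho)$. By \eqref{eq:three} and \eqref{eq:pinch},
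\begin{equation}
\Tr\{\Lambda_n\rho_n\}\le e^{n(d_s+2\delta)}\max_l\Tr\{\Lambda_n(U_l\sigma U_l^\dagger)^{\otimes n}\}.
\end{equation}
The left side is bounded away from zero for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Suppose that $f$ has the stated properties, with constant $\kappa$. Let $n+1$ be a large power of two, and put $\hat\omega_n=\omega_n/\Tr\omega_n$. The third inequality in \eqref{eq:three} implies $\Tr\omega_n\ge e^{-n\delta}$, and so $\hat\omega_n\le e^{n(d_s+2\delta)}\sigma^{\otimes n}$.

By \eqref{eq:pinch}, the state $\mathcal P(\hat\omega_n)$ is a uniform mixture of $n+1$ states, each within max-relative entropy $n(d_s+2\delta)$ of a Markov state. Also $\rho_n\le e^{n(\eta_s+2\delta)}\mathcal P(\hat\omega_n)$. Lemma~\ref{lem:iterate} gives
\begin{equation}
I(\rho_n)\le f(\rho_n)\le n(d_s+2\delta)+\kappa\log_2(n+1)+\kappa\left\lceil\frac{n(\eta_s+2\delta)}{\log2}\right\rceil.
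\end{equation}
By the Fannes inequality, $I(\rho_n)/n\to I(\rho)$. Letting $n\to\infty$ and then $\delta\to0$, we find $I(\rho)\le d_s+\kappa\eta_s/\log2$. Letting $s\to0$ in Lemma~\ref{lem:expand} now yields
\begin{equation}
2\beta\coth2\beta-1\le2\kappa/\log2.
\end{equation}
This is false for large $\beta$.
\end{proof}

\section{Discussion}

We have shown that a R\'enyi conditional quantum mutual information of any order other than one must give up at least one of (P1)--(P4). The reason is already visible when $A$ and $B$ are classical. States for which $\Iup$ is bounded by a constant can be mixed, and the mixture postselected with inverse polynomial probability, to give polynomially large conditional mutual information.

This does not contradict the known constructions. For example, the family of \cite{GBT26}, with $B$ as its first terminal, lies between $\Ilo$ and $I$ by Theorem~1.1 of that paper. It therefore violates the min law at every order below one. Any extension of it to orders above one that stays between $I$ and $\Iup$ must violate the max law. Our theorem also does not decide the monotonicity conjecture for the particular quantities of \cite{BSW15}, which are not claimed to satisfy (P1)--(P3). It shows that no redefinition with these three properties and the correct limit can satisfy the conjecture.

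One question remains open. Is there a function $f\ge I$ that obeys the max law and vanishes on Markov states? Theorem~\ref{thm:markov} assumes more, namely the bound by $D_{\max}$ with coefficient one. A negative answer would follow if the components $\rho^j$ in Proposition~\ref{prop:above} could be replaced by exact Markov states.

\appendix

\section{A family with the remaining properties}\label{app:family}

We prove Proposition~\ref{prop:family}. For a pure state on $ABCD$ we have $I(A;B|C)=H(B|C)+H(B|D)$. The construction replaces this sum by the midpoint of a complex interpolation.

The description of conditional R\'enyi entropies as norms, and the factorization argument used below, come from Pisier's theory of vector-valued Schatten spaces; see \cite{BG22}. Complex interpolation of a different pair of norms defines the family in \cite{GBT26}. A related idea, combining crossing bipartitions by geometric means, appears in \cite{BV22}.

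\medskip
\noindent\textbf{The endpoint norms.} For a nonzero vector $\psi$ on $BCR$ and $0<|s|\le1$, define
\begin{equation}
N_s^{B|C}(\psi)=\Vert\psi\Vert\exp\Big\{\tfrac s2\,\widetilde H_{1/(1+s)}(B|C)_{\psi/\Vert\psi\Vert}\Big\},
\end{equation}
and let $N_s^{B|C}(0)=0$. Write $\Vert\cdot\Vert_{p,BC}$ for the $p$-norm of the Schmidt coefficients between $BC$ and its complement, with $1/p=(1+s)/2$. By \eqref{eq:sandwiched},
\begin{equation}\label{eq:Nvar}
N_s^{B|C}(\psi)=\sup_\sigma\Vert\sigma_C^{s/2}\psi\Vert_{p,BC}\quad(s>0),\qquad N_s^{B|C}(\psi)=\inf_\sigma\Vert\sigma_C^{s/2}\psi\Vert_{p,BC}\quad(s<0),
\end{equation}
where $\sigma$ ranges over positive definite states. The first expression is a norm. So is the second, because entropy duality says that $N_s^{B|C}=N_{-s}^{B|R}$. Duality of the Schatten norms and \eqref{eq:Nvar} show that $N_s^{B|C}$ and $N_{-s}^{B|C}$ are dual norms.

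\medskip
\noindent\textbf{Definition.} For two norms on a finite-dimensional space, let
\begin{equation}
[N,N'](\psi)=\inf_F\ \operatorname*{ess\,sup}_{y\in\mathbb R}\ \max\{N(F(iy)),N'(F(1+iy))\}.
\end{equation}
The infimum is over bounded holomorphic functions $F$ on the strip $0<\operatorname{Re}z<1$ with $F(1/2)=\psi$. This is a norm, it is symmetric in $N$ and $N'$, it is at most $\sqrt{NN'}$, and its dual is $[N^*,N'^*]$ \cite{BL76,CCRSW82}. For $t=(\alpha-1)/\alpha\in[-\frac12,\frac12]\setminus\{0\}$ and a purification $\psi_{ABCD}$ of $\rho_{ABC}$, set
\begin{equation}
M_t=\big[N_{2t}^{B|C},N_{2t}^{B|D}\big],\qquad J_\alpha(\rho)=\frac2t\log M_t(\psi).
\end{equation}
The norms $M_t$ and $M_{-t}$ are dual to each other.

\medskip
\noindent\textbf{Additivity, duality and (P2).} The endpoint norms are invariant under local isometries and multiplicative on tensor products. They also satisfy
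\begin{equation}
N\Big(\sum_y\psi_y\otimes|y\rangle_Y|y\rangle_{Y'}\Big)^2=\sum_yN(\psi_y)^2,
\end{equation}
where $Y$ is joined to $C$ and $Y'$ to $D$. Applying these three operations to holomorphic functions proves the corresponding three relations for $M_t$ and $M_{-t}$ with ``$\le$'' in place of equality. For the reverse inequalities, choose for each input vector $\psi$ a vector $\varphi$ with $M_{-t}(\varphi)=M_t(\psi)$ and $\langle\varphi|\psi\rangle=M_t(\psi)^2$. Apply the same operation to the vectors $\varphi$ and take the inner product. Thus $J_\alpha$ is independent of the purification, is additive, and satisfies (P2). Duality holds because the definition is symmetric in $C$ and $D$.

\medskip
\noindent\textbf{Property (P3).} If $\psi^y$ purifies $\rho^y$, then $\Phi=\sum_y\sqrt{p_y}\,\psi^y\otimes|y\rangle_{Y'}$ purifies $\sum_yp_y\rho^y$. A projector on $Y'$ is an average of two local unitaries, so it does not increase $M_t$. Together with the triangle inequality, this gives
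\begin{equation}
\max_y\sqrt{p_y}\,M_t(\psi^y)\le M_t(\Phi)\le\sum_y\sqrt{p_y}\,M_t(\psi^y).
\end{equation}
Both bounds are within a factor $\sqrt{|Y|}$ of $(\sum_yp_yM_t(\psi^y)^2)^{1/2}$. This proves (P3) with $c=1/|t|$.

\medskip
\noindent\textbf{Property (P1) and the limit.} Let $t>0$ and $\beta_\pm=1/(1\pm2t)$. For a unit vector, $M_t(\psi)M_{-t}(\psi)\ge1$. Combining this with $[N,N']\le\sqrt{NN'}$ and entropy duality gives
\begin{equation}
\widetilde H_{\beta_-}(B|C)-\widetilde H_{\beta_+}(B|AC)\le J_{1/(1+t)}\le J_{1/(1-t)}\le\widetilde H_{\beta_+}(B|C)-\widetilde H_{\beta_-}(B|AC).
\end{equation}
This implies (P1) and convergence to $I$ as $t\to0$.

\medskip
\noindent\textbf{Symmetry in $A$ and $B$.} Since $M_t$ and $M_{-t}$ are dual, it suffices to treat $t=-r<0$. Let $1/p=1/2-r$ and $V=[\Vert\cdot\Vert_{p,BC},\Vert\cdot\Vert_{p,BD}]$. We claim that
\begin{equation}\label{eq:factor}
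M_{-r}(\psi)=\inf_{\sigma,\tau}V\big(\sigma_C^{-r/2}\tau_D^{-r/2}\psi\big),
\end{equation}
with the infimum over positive definite states. Exchanging $A$ and $B$ exchanges the cuts $BC|AD$ and $BD|AC$, so the right side is symmetric.

For ``$\le$'', let $G$ be an admissible function for the right side, and take $F(z)=\sigma_C^{r(1-z)}\tau_D^{rz}G(z)$. Imaginary powers are local unitaries, so \eqref{eq:Nvar} bounds the boundary norms of $F$ by those of $G$.

For ``$\ge$'', suppose that $M_{-r}(\psi)<1$, as witnessed by a function $F$. By \eqref{eq:Nvar} and compactness, there are measurable choices of positive definite states $\sigma(y)$ and $\tau(y)$, taking finitely many values, such that almost everywhere
\begin{equation}
\Vert\sigma(y)^{-r}F(iy)\Vert_{p,BC}\le1,\qquad\Vert\tau(y)^{-r}F(1+iy)\Vert_{p,BD}\le1.
\end{equation}
We use the Wiener--Masani theorem \cite{WM57}, transferred from the disc to the strip. It says that a measurable positive matrix function on the boundary, bounded and with bounded inverse, equals $aa^\dagger$ almost everywhere for some $a$ such that $a$ and $a^{-1}$ are bounded and holomorphic.

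Choose such an $a$ on $C$ with $aa^\dagger=\sigma(y)^{2r}$ on the left boundary and $aa^\dagger=\id$ on the right. Choose $b$ on $D$ with $bb^\dagger=\id$ on the left and $bb^\dagger=\tau(y)^{2r}$ on the right. The function $G=(a\otimes b)^{-1}F$ has boundary norms at most one, so $V(G(1/2))\le1$. The three-lines theorem for Schatten norms, between the indices $1/r$ and $\infty$, gives $\Vert a(1/2)\Vert_{2/r}\le1$. Thus $a(1/2)=\lambda\sigma^{r/2}U$ for a positive definite state $\sigma$, a unitary $U$, and $0<\lambda\le1$. The same holds for $b(1/2)$. Since $V$ is invariant under local unitaries, the right side of \eqref{eq:factor} is at most one. The claim follows by homogeneity.

\medskip
\noindent\textbf{Data processing and non-negativity.} A channel on $A$ is an isometry followed by moving a subsystem from $A$ to $D$. For every vector, this move preserves $\widetilde H(B|C)$ and does not increase $\widetilde H(B|D)$. It therefore does not increase $M_t$ for $t>0$ and does not decrease it for $t<0$. In both cases $J_\alpha$ does not increase. By symmetry, the same holds for channels on $B$. Discarding $B$ turns both endpoint norms into the Euclidean norm, so $J_\alpha\ge0$. \hfill$\square$

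\end{document}
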